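\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand\theenumi{\alph{enumi}}

\begin{document}

\title{A Counting Proof of the Throughput Phase Transition of Random Linear Network Coding for Wireless Broadcasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source uses random linear network coding (RLNC) to broadcast blocks of $k$ packets to $n$ users, and any $k$ receptions are assumed to suffice for decoding. The erasure channels are independent copies of an irreducible, aperiodic two-state Markov chain. Swapna, Eryilmaz and Shroff showed that, as $n$ grows, the throughput vanishes if $k=o(\ln(n))$, stays above an explicit fraction of the capacity if $k=\Theta(\ln(n))$, and tends to the capacity if $k=\omega(\ln(n))$. We give a short proof of this theorem, with a larger fraction in the middle regime. The first statement requires that two consecutive erasures be possible. This condition is missing from the original statement, and we show that the limit is $1/2$ when it fails. The proof cuts time into frames of fixed length and counts the blocks that end in each frame. This reduces the theorem to two elementary estimates for a single user, with no renewal-reward argument, martingale, or estimate of the mean decoding delay.
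\end{abstract}

\section{Introduction}
A base station that streams the same data to many users over unreliable wireless channels is held back by whichever user is currently the least fortunate. Coding over blocks of packets eases this problem, since each user's losses average out over a long block. However, long blocks take long to decode, so one would like to know how small the block size $k$ can be for a given number of users $n$.

Swapna, Eryilmaz and Shroff \cite{SES} answered this question for Random Linear Network Coding (RLNC) over independent and identical two-state Markov erasure channels, assuming that any $k$ receptions allow a user to decode. Their main theorem locates a \emph{phase transition} of the throughput at $k=\Theta(\ln(n))$. Their proof, like the later one of Yang and Shroff \cite{YS}, expresses the throughput through the mean time needed to deliver a block. This quantity is awkward for two reasons. It is the expectation of a maximum over all users, and each block starts at a random time, in a channel state biased by the preceding block.

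In this work, we avoid both difficulties by observing the system over fixed frames of $L$ slots. Our contributions, all for the model of \cite{SES}, are the following:
\begin{itemize}
\item We show by counting that the throughput $\eta(n,k)$ satisfies
\begin{equation*}
\frac{k}{L}\,P_L\;\le\;\eta(n,k)\;\le\;\frac{k}{L}+P_L
\end{equation*}
for every $L$, where $P_L$ is the steady state probability that all users receive at least $k$ packets in $L$ slots. The same count shows that the limit defining the throughput exists.
\item We deduce the three parts of the main theorem of \cite{SES} by choosing $L$ and applying Markov's inequality to a single user, or computing the probability that this user loses a whole frame. For $k=\Theta(\ln(n))$, the resulting constant is larger than the one in \cite{SES}.
\item We correct one boundary case. The hypotheses of \cite{SES} admit channels that never erase two slots in a row. For these channels, $k=o(\ln(n))$ gives a limiting throughput of $1/2$ rather than zero.
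\end{itemize}

Section~\ref{sec:related} reviews the earlier proofs and illustrates the counting argument. Section~\ref{sec:model} fixes the model, and Section~\ref{sec:analysis} contains the theorem and its complete proof. Section~\ref{sec:ext}, which the proof does not use, treats the boundary case and recovers the exact limit of \cite{YS} for two-state channels. Section~\ref{sec:conc} concludes.

\section{Related Work and Motivating Example}
\label{sec:related}
The proof in \cite{SES} records the channel states of all users at the end of each block, and applies the renewal-reward theorem to the returns of the resulting semi-Markov process to the all-\textsc{on} state. The mean length of a renewal interval is then bounded through four lemmas, which involve upper and lower estimates of expected maxima and an optional stopping argument. Wald's equation and a limit computation for a moment generating function complete the proof. We retain one ingredient of \cite{SES}, namely that the time of a user's $k^{th}$ reception is a sum of independent gaps with exponential moments.

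In \cite{YS}, Yang and Shroff determine the exact limit of the throughput when $k/\ln(n)$ converges, for channels with any finite memory. They use Markov renewal theory to write the throughput as $k$ divided by a mean decoding delay. They estimate the tail of that delay with the G\"artner--Ellis theorem, integrate the tail, exchange the limit with the integral, and average over the channel state at the start of a block. Theirs is the closest argument to ours, because their tail probability is, up to the initial state, our $1-P_L$. The difference is that we bound the throughput directly by one value of this probability, so the steps involving the mean delay are not needed. Bounds for finite $n$ and $k$ are given in \cite{CSE,YS}, and Xie and Weber \cite{XW} study the moments of the delay over memoryless channels without letting $k$ grow with $n$.

We have not found the two-sided bound of Lemma~\ref{lem:frame} in earlier work, but the devices behind it are standard. Comparing the blocks with a largest family of disjoint intervals is the greedy argument of interval scheduling \cite[Sec.~4.1]{KT}. Cutting time into equal pieces to handle an almost additive quantity is familiar from subadditive ergodic theory \cite{Kingman}. The upper bound in Lemma~\ref{lem:single} is the usual Chernoff bound. The following example shows the idea.

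\begin{example}
Let $n=k=2$ and cut time into frames of $L=4$ slots. Suppose that the receptions, marked by $1$, are as follows:
\begin{center}
\begin{tabular}{l|cccc|cccc|cccc|}
Slot & 1&2&3&4&5&6&7&8&9&10&11&12\\ \hline
User 1 & 1&1&0&1&1&0&1&1&0&1&1&1\\
User 2 & 1&0&1&1&0&0&0&1&1&1&0&1\\ \hline
Block ends & &&$\bullet$&&&&&$\bullet$&&&$\bullet$&
\end{tabular}
\end{center}
\smallskip
In the third frame, both users receive at least two packets. Hence \emph{at least} one block ends there, whatever happened before. In the second frame, User~2 receives only one packet. No block can both begin and end there, so \emph{at most} one block ends there, whatever happened before. Thus the throughput is at least about $k/L$ if nearly all frames are of the former kind, and at most about $k/L$ if nearly all are of the latter kind.
\end{example}

\section{System Model}
\label{sec:model}
We use the model of \cite{SES}. An infinitely backlogged source broadcasts one coded packet in each slot $t=1,2,\ldots$. We write $C_i[t]=1$ (\textsc{on}) if User $i$ receives that packet, and $C_i[t]=0$ (\textsc{off}) otherwise.

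\begin{definition}[Time Correlated Erasure Channels]
The processes $C_1,\ldots,C_n$ are independent Markov chains with arbitrary initial states. Each moves from \textsc{on} to \textsc{off} with probability $\alpha$ and from \textsc{off} to \textsc{on} with probability $\beta$. These probabilities do not depend on $n$, and throughout the paper
\begin{equation}
\label{eq:hyp}
\alpha>0,\qquad \beta>0,\qquad \alpha+\beta\ne 2.
\end{equation}
The steady state erasure probability is $p=\alpha/(\alpha+\beta)$, and $1-p$ is the broadcast capacity.
\end{definition}

\begin{definition}[RLNC]
The source sends random linear combinations of a block of $k$ packets. As in \cite{SES}, any $k$ of them are assumed to suffice for decoding. A block therefore ends in the first slot by which every user has had $k$ \textsc{on} slots since the block began. The next block begins in the following slot.
\end{definition}

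\begin{definition}[Throughput]
Let $R[t]$ be $k$ times the number of blocks that have ended by slot $t$. The broadcast throughput is
\begin{equation}
\label{eq:eta}
\eta(n,k)=\lim_{t\to\infty}\frac{R[t]}{t}.
\end{equation}
\end{definition}

The symbols $\mathbb{P}$ and $\mathbb{E}$ refer to channels started in steady state. For an integer $L\ge1$, let
\begin{equation*}
q_L=\mathbb{P}\big(C_1[1]+\cdots+C_1[L]<k\big),\qquad P_L=(1-q_L)^n .
\end{equation*}
Let $X$ be the gap between two successive \textsc{on} slots of one channel. It equals $1$ with probability $1-\alpha$, and equals $u\ge2$ with probability $\alpha\beta(1-\beta)^{u-2}$, where $0^0=1$. Hence $\mathbb{E}[X]=1+\alpha/\beta=1/(1-p)$. We put
\begin{equation*}
\Lambda(\theta)=\ln\mathbb{E}\big[e^{\theta X}\big],\qquad \lambda=-\ln(1-\beta)\in(0,\infty],
\end{equation*}
and note that $\Lambda(\theta)$ is finite exactly when $\theta<\lambda$.

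\section{Analysis of RLNC over Fixed Frames}
\label{sec:analysis}
The following is Theorem~1 of \cite{SES}, with two changes. The constant in part (c) is larger, as we check in Section~\ref{sec:const}. Part (a) carries the condition $\beta<1$, without which it is false (see Section~\ref{sec:boundary}).

\begin{theorem}
\label{thm:main}
Assume (\ref{eq:hyp}), and let $k=k(n)\ge1$.
\begin{enumerate}
\item If $k=o(\ln(n))$ and $\beta<1$, then
\begin{equation*}
\lim_{n\to\infty}\eta(n,k)=0.
\end{equation*}
\item If $k=\omega(\ln(n))$, then
\begin{equation*}
\lim_{n\to\infty}\eta(n,k)=1-p.
\end{equation*}
\item If $k=\Theta(\ln(n))$ and $c=\liminf_{n\to\infty}k/\ln(n)$, then for every $\theta\in(0,\lambda)$,
\begin{equation}
\label{eq:r}
\liminf_{n\to\infty}\eta(n,k)\ge r(1-p),\quad\text{where}\quad
r=\frac{\theta}{(1-p)\left(\Lambda(\theta)+1/c\right)}\in(0,1).
\end{equation}
\end{enumerate}
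\end{theorem}

The only limit theorem in the proof is the strong law for Markov chains \cite[Theorem~1.10.2]{Norris}: for a finite irreducible chain with any initial state, the time average of a function of the state converges almost surely to its stationary mean.

\subsection{Throughput Analysis}
We first relate the throughput to a single frame.

\begin{lemma}
\label{lem:frame}
For all $n$ and $k$, the limit (\ref{eq:eta}) exists almost surely and is a constant, which is at most $1-p$. Moreover, for every integer $L\ge1$,
\begin{equation}
\label{eq:frame}
\frac{k}{L}\,P_L\;\le\;\eta(n,k)\;\le\;\frac{k}{L}+P_L .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Call an interval of slots \emph{full} if every user has at least $k$ \textsc{on} slots in it. Each block occupies a full interval. Conversely, each full interval contains the end of a block, since the block being sent in its first slot cannot outlast it.

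Cut time into consecutive frames of $L$ slots. Let $N_j$ be the number of blocks that end in frame $j$, and let $B_j$ be the largest number of disjoint full intervals inside that frame. Each of these intervals contains the end of a block, and all but the first of the $N_j$ blocks lie inside the frame. Hence
\begin{equation}
\label{eq:count}
B_j\le N_j\le B_j+1 .
\end{equation}

The number $B_j$ depends only on the \textsc{on}/\textsc{off} pattern of the $n$ channels in frame $j$. The successive patterns form a finite Markov chain. By (\ref{eq:hyp}), a channel can pass from any state to any state in any given number of steps greater than one. So any feasible pattern can be followed, two frames later, by any other, and the chain is irreducible. The strong law gives $(B_1+\cdots+B_m)/m\to\mathbb{E}[B_1]$. Since $R[mL]=k(N_1+\cdots+N_m)$ and $R$ is nondecreasing, (\ref{eq:count}) yields, almost surely,
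\begin{equation}
\label{eq:sandwich}
\frac{k}{L}\,\mathbb{E}[B_1]\le\liminf_{t\to\infty}\frac{R[t]}{t}\le\limsup_{t\to\infty}\frac{R[t]}{t}\le\frac{k}{L}\,\mathbb{E}[B_1]+\frac{k}{L}.
\end{equation}
The outer terms are constants that differ by $k/L$, and $L$ is arbitrary. Thus the limit exists and is a constant.

Finally, $B_1\ge1$ exactly when the first frame is full, which has probability $P_L$. Also, $kB_1\le C_1[1]+\cdots+C_1[L]\le L$. Therefore
\begin{equation*}
P_L\le\mathbb{E}[B_1]\le\frac{L}{k}\min\{P_L,\,1-p\}.
\end{equation*}
Substituting in (\ref{eq:sandwich}) gives (\ref{eq:frame}) and, on letting $L\to\infty$, the bound $\eta(n,k)\le1-p$.
\end{IEEEproof}

Since $1-nq_L\le P_L\le e^{-nq_L}$, it only remains to see whether $nq_L$ is small or large. This is a question about one user.

\begin{lemma}
\label{lem:single}
For each $\theta\in(0,\lambda)$ there is a constant $A$ such that, for all $k,L\ge1$,
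\begin{equation*}
p(1-\beta)^{L-1}\;\le\; q_L\;\le\; A\,e^{k\Lambda(\theta)-\theta L}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The left side is the probability that all $L$ slots are \textsc{off}. For the right side, write the time of the $k^{th}$ \textsc{on} slot as $X_1+\cdots+X_k$, where $X_1$ is the time of the first one and $X_2,\ldots,X_k$ are the subsequent gaps. By the strong Markov property, these terms are independent and the gaps are distributed as $X$. Since $\mathbb{P}(X_1>u)=p(1-\beta)^{u-1}$ for $u\ge1$, the constant $A=\mathbb{E}[e^{\theta X_1}]$ is finite. Markov's inequality gives
\begin{equation*}
q_L=\mathbb{P}(X_1+\cdots+X_k>L)\le A\,e^{(k-1)\Lambda(\theta)-\theta L},
\end{equation*}
and $\Lambda(\theta)>0$.
\end{IEEEproof}

The theorem now follows by choosing the frame length.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

{\it Proof of (a):} Fix an integer $m\ge1$ and take $L=mk$. As $\beta<1$ and $L=o(\ln(n))$, Lemma~\ref{lem:single} gives $nq_L\ge n^{1-o(1)}\to\infty$. Hence $P_L\to0$, and (\ref{eq:frame}) gives $\limsup_n\eta(n,k)\le1/m$. Let $m\to\infty$.

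{\it Proof of (b) and (c):} Let $c=\liminf_n k/\ln(n)\in(0,\infty]$, with $1/\infty=0$, and note that $k\to\infty$. Fix $\theta\in(0,\lambda)$ and $x>(\Lambda(\theta)+1/c)/\theta$, and take $L=\lceil xk\rceil$. By Lemma~\ref{lem:single},
\begin{equation*}
nq_L\le A\exp\left(-k\left[\theta x-\Lambda(\theta)-\frac{\ln(n)}{k}\right]\right)\longrightarrow0 .
\end{equation*}
Hence $P_L\to1$, and (\ref{eq:frame}) gives $\liminf_n\eta(n,k)\ge1/x$. Letting $x$ decrease to its lower limit, we get
\begin{equation}
\label{eq:lower}
\liminf_{n\to\infty}\eta(n,k)\ge\frac{\theta}{\Lambda(\theta)+1/c}.
\end{equation}
For $c<\infty$ this is (c), where $r<1$ because $\Lambda(\theta)\ge\theta\,\mathbb{E}[X]=\theta/(1-p)$ by Jensen's inequality. For $c=\infty$, let $\theta\downarrow0$. The right side of (\ref{eq:lower}) tends to $1/\Lambda'(0)=1/\mathbb{E}[X]=1-p$. Since $\eta(n,k)\le1-p$, this proves (b).
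\end{IEEEproof}

\subsection{Comparing the Constants}
\label{sec:const}
We verify that (\ref{eq:r}) implies the bound stated in \cite{SES}. That paper takes $k=\hat b\ln(n)+1$, so $c=\hat b$, and its constant $r_0$ depends on two positive parameters $\tau_0$ and $b$. Put $\theta=b\beta/\sqrt{c\,\alpha(2-\alpha-\beta)}$. The admissible values of $b$ for which its bound is nontrivial correspond to $\theta\in(0,\lambda)$, and \cite[Eq.~(21)]{SES} reads
\begin{equation*}
\frac{1}{r_0}=1+\frac{1-p}{\tau_0c}+D,\qquad D=\frac{1+c\ln(\rho)}{\theta c},\qquad
\rho=e^{-\theta\alpha/\beta}\,\frac{1-\alpha-(1-\alpha-\beta)e^{\theta}}{1-(1-\beta)e^{\theta}} .
\end{equation*}
Here $\rho$ is the quantity called $r(n)$ there. Summing a geometric series shows that the last fraction equals $\mathbb{E}[e^{\theta(X-1)}]$. Thus $\ln(\rho)=\Lambda(\theta)-\theta/(1-p)\ge0$, so $D>0$ and
\begin{equation*}
\frac1r=1+(1-p)D<\frac{1}{r_0}.
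\end{equation*}
Hence $r>r_0$ for every choice of the parameters.

\section{Extensions}
\label{sec:ext}
We give two further uses of the frame count. The first settles the case excluded from part (a). The second shows that part (c) is sharp after optimizing over $\theta$.

\subsection{Channels without Consecutive Erasures}
\label{sec:boundary}
Condition (\ref{eq:hyp}) allows $\beta=1$ with $0<\alpha<1$. Then $\lambda=\infty$, and the lower bound on the delay in \cite[Lemma~4]{SES} no longer grows with $n$. The conclusion of part (a) must be replaced as follows.

\begin{proposition}
If $\beta=1$, $0<\alpha<1$ and $k=o(\ln(n))$, then $\lim_{n\to\infty}\eta(n,k)=1/2$.
\end{proposition}

\begin{IEEEproof}
Every \textsc{off} slot is followed by an \textsc{on} slot. So each block lasts at most $2k$ slots, and $\eta(n,k)\ge1/2$.

For the converse, fix an integer $m\ge1$ and take $L=2mk$. A given user sees the pattern $0101\cdots01$ in the first frame with probability $p\,\alpha^{mk-1}=n^{-o(1)}$. With probability tending to one, some user does so, and then $B_1\le m$. Since $B_1\le2m$ always, $\mathbb{E}[B_1]\le m+o(1)$. Now (\ref{eq:sandwich}) gives $\limsup_n\eta(n,k)\le(m+1)/(2m)$. Let $m\to\infty$.
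\end{IEEEproof}

\subsection{The Exact Limit in the Logarithmic Regime}
The exact limit is due to Yang and Shroff \cite[Theorem~1]{YS}, who express it through a rate function and allow longer channel memory. For two-state channels, it follows from Lemma~\ref{lem:frame} and the lower bound in Cram\'er's theorem \cite[Theorem~2.2.3]{DZ}. The latter implies that, if $S_m$ is a sum of $m$ independent copies of $X$ and $x<y$, then
\begin{equation}
\label{eq:cramer}
\liminf_{m\to\infty}\frac1m\ln\mathbb{P}(S_m>xm)\ge-I(y),\qquad I(y)=\sup_{\theta\in\mathbb{R}}\big(\theta y-\Lambda(\theta)\big).
\end{equation}

\begin{proposition}(cf.~\cite{YS})
Assume (\ref{eq:hyp}). If $k/\ln(n)\to c\in(0,\infty)$, then
\begin{equation*}
\lim_{n\to\infty}\eta(n,k)=\sup_{0<\theta<\lambda}\frac{\theta}{\Lambda(\theta)+1/c}.
\end{equation*}
\end{proposition}

\begin{IEEEproof}
Denote the supremum by $1/x^*$. By (\ref{eq:lower}), we need only show that $\limsup_n\eta(n,k)\le1/x^*$. If $x^*\le\mathbb{E}[X]$, this follows from $\eta(n,k)\le1-p$. Otherwise, fix $\mathbb{E}[X]<x<y<x^*$. For $0<\theta<\lambda$ we have $\Lambda(\theta)>0$, and so
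\begin{equation*}
\theta y-\Lambda(\theta)\le\frac{y}{x^*}\big(\theta x^*-\Lambda(\theta)\big)\le\frac{y}{x^*c}.
\end{equation*}
The left side is at most $0$ for $\theta\le0$ by Jensen's inequality, and it is $-\infty$ for $\theta\ge\lambda$. Hence $cI(y)<1$. Take $L=\lfloor x(k-1)\rfloor$. In the notation of Lemma~\ref{lem:single}, (\ref{eq:cramer}) gives
\begin{equation*}
nq_L\ge n\,\mathbb{P}\big(X_2+\cdots+X_k>x(k-1)\big)\ge n^{1-cI(y)-o(1)}\longrightarrow\infty .
\end{equation*}
Thus $P_L\to0$, and (\ref{eq:frame}) gives $\limsup_n\eta(n,k)\le1/x$. Let $x\uparrow x^*$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}
We have given a short proof of the throughput phase transition of Swapna, Eryilmaz and Shroff for RLNC over independent and identical two-state Markov erasure channels. The number of blocks that end in a frame is determined, to within one, by the channel states in that frame alone. As a result, the throughput is governed by $nq_L$, the expected number of users who receive fewer than $k$ packets in a frame. When $L/k$ is fixed above $1/(1-p)$ and consecutive erasures are possible, $q_L$ lies between two decaying exponentials in $k$, which is why the transition occurs at $k=\Theta(\ln(n))$.

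\end{document}
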